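# A Central Limit Theorem for Approachability in Recurrent Markov Games with Variance-Neutral Ties

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A decision maker steers the average vector payoff of a controlled Markov chain towards a convex set, against an arbitrary opponent. We study the minimax expected loss caused by the distance to the set after $n$ stages, magnified by $\sqrt n$. The state space is countable, the cycles between visits to a fixed state have uniformly bounded third moments, and the loss is convex with at most quadratic growth. For an approachable set, the upper limit of this loss is at most the value of an explicit optimization problem over pairs of martingales. The limit exists and equals that value if ties among the decision maker's optimal strategies do not affect the relevant covariance. No regularity of the set is required. A second theorem gives a half-normal limit when each boundary point has at most one tight normal and two explicit variances coincide. A finite game shows that without such conditions the limit may fail to exist. As applications, the minimax regret of every finite loss matrix, divided by $\sqrt n$, is shown to converge, and the exact constant is computed for a queueing system.**

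## I. Introduction

Consider a controller, DM1, who shares a dynamic system with an unpredictable party, DM2. DM1 has promised that a vector of time-averaged performance measures will lie in a convex set $B$. Suppose that the promise can be kept in the long run, but with no margin to spare. After $n$ stages the average will then typically miss $B$ by an amount of order $n^{-1/2}$. How small can DM1 make this error, and what law governs it?

The long-run question was answered by Blackwell [2] for repeated games, and by Shimkin and Shwartz [17] for controlled Markov chains with a recurrent state; see also [14]. A convex set is approachable exactly when DM1 does not lose any of a family of scalar games, one for each direction. These results do not identify the best achievable fluctuations, and the variance produced by approaching strategies is raised as a concern at the end of [17]. For repeated games, Mannor and Perchet [11] give conditions for the orders $n^{-1}$ and $n^{-1/2}$.

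Exact constants are known in special models. For prediction with expert advice, they go back to Cover [3], and Drenska and Kohn [6] obtained the limit for any number of experts. Peng's central limit theorem [15] covers an opponent who selects covariances when there is no drift to control. Closest to our method is the work on repeated games with incomplete information by Mertens and Zamir [12], De Meyer [4], [5], and Gensbittel [7]. We borrow from it the description of the limit by a martingale of dual variables, and the coupling of blocks of stages with Gaussian increments. In these models the scalar games are fair in all relevant directions. In approachability they may be fair on an irregular closed set of directions, and both players control the drift and the noise.

We treat this situation in the countable-state model of [17], under a third-moment condition on cycles and for convex losses of at most quadratic growth. Theorem 3.1 bounds the limiting loss by a problem in which the dual martingale is confined to the fair directions. The bound is exact if DM1's ties are neutral with respect to covariance, for instance if its optimal mixed actions are unique. The limit need not be Gaussian. Theorem 3.3 also treats ties which do affect the variance but are resolved by the requirement of reaching $B$, provided that each point of $B$ has at most one tight normal. The upper bound rests on a fixed-point argument: DM1 plays in the direction of the expected final gradient of the loss, computed under that same play.

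Section II defines the model and Section III states the results. Theorem 3.1 is proved in Section IV. Section V treats the queue of [17], and Section VI exhibits a set for which no limit exists.

*Notation:* $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $d(\cdot,\cdot)$ are Euclidean, and $a^\pm=\max(\pm a,0)$. The letters $c,C$ denote positive constants which may change from line to line.

## II. The Model

The system has a countable state space, finite action sets, a transition law $p$, and a payoff function $r$ with values in $\mathbb R^q$. At each stage the players observe the past and choose actions simultaneously. Play starts at a fixed state $0$. Write $R_n=\sum_{t<n}r_t$ and $\bar r_n=R_n/n$, and let $\tau$ be the first return time to $0$. Throughout we assume:

**C1)** $\displaystyle \sup_{\pi_1,\pi_2}E_{\pi_1,\pi_2}\Big(\tau+\sum_{t<\tau}|r_t|\Big)^3<\infty$, the supremum being over all strategies.

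This holds in repeated matrix games. It also holds if $r$ is bounded and the mean time to reach $0$ is bounded over all states and strategies.

A *cycle* is the play between consecutive visits to $0$, and $v=\sum_{t<\tau}r_t$ is its payoff. Let $X$ and $Y$ be the sets of probability measures on the pure one-cycle strategies of DM1 and DM2. They are convex, compact and metrizable. By Kuhn's theorem, a strategy amounts to choosing an element of $X$, or of $Y$, at each visit to $0$ as a function of the past. Define

$$m(x,y)=E_{x,y}v,\qquad \bar\tau(x,y)=E_{x,y}\tau,\qquad Q(x,y)=E_{x,y}vv^{\top},\qquad \Sigma=\frac{Q-mm^\top}{\bar\tau}.$$

There are countably many possible cycles, and the probability of each is continuous and bi-affine in $(x,y)$. By C1), so are $m$, $\bar\tau$ and $Q$. Put

$$H(\theta)=\min_{x\in X}\max_{y\in Y}\langle\theta,m(x,y)\rangle ,$$

and let $X(\theta)$ and $Y(\theta)$ be the sets of optimal strategies in this game. Note that DM1 is the minimizer.

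A *loss* is a convex function $f:\mathbb R^q\to\mathbb R$ with $f(z)\le C(1+|z|^2)$. Its conjugate satisfies $f^*(\theta)\ge c|\theta|^2-C$. Let $\Theta$ be the closure of $\{f^*<\infty\}$. We study

$$V_n(f)=\inf_{\pi_1}\sup_{\pi_2}E\,f(R_n/\sqrt n).\tag{2.1}$$

The expectation is continuous and bi-affine in the mixed strategies, so the infimum and supremum may be interchanged.

Call $f$ *safe* if $H\le0$ on $\Theta$. Otherwise $V_n(f)\to\infty$, since DM2 can repeat an optimal strategy for some $\theta$ with $H(\theta)>0$ and $f^*(\theta)<\infty$. For a safe loss, the *critical set* is

$$Z=\{\theta\in\Theta:H(\theta)=0\}.$$

For $\theta\in Z$, a pair $(x,y)\in X(\theta)\times Y(\theta)$ is *balanced* if $\langle\eta,m(x,y)\rangle\le0$ for all $\eta\in\Theta$. We shall see that every $y\in Y(\theta)$ belongs to a balanced pair. Define

$$\mathcal S(\theta)=\operatorname{conv}\{\Sigma(x,y):(x,y)\text{ is balanced at }\theta\}.$$

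Let $\mathbb L$ be the linear span of $\Theta-\Theta$, and let $\Pi_\theta$ be the orthogonal projection onto

$$\{w\in\mathbb L:\langle w,m(x,y)\rangle=0\ \text{ for all }(x,y)\in X(\theta)\times Y(\theta)\}.$$

These are the directions in which optimal play produces no drift. They are analogous to the workload coordinates of heavy-traffic theory [10]. The following condition, *variance neutrality*, will be invoked explicitly when needed.

**C2)** For every $\theta\in Z\setminus\{0\}$ and $y\in Y(\theta)$, the matrix $\Pi_\theta\Sigma(x,y)\Pi_\theta$ is the same for all $x\in X(\theta)$.

To give a sufficient condition, let $w_\theta(s)$ be the value of the total payoff $\langle\theta,r\rangle$ collected from a reachable state $s$ until the next visit to $0$. The *one-stage game* at $s$ has payoff $\langle\theta,r(s,a)\rangle+\sum_{s'\ne0}p(s'|s,a)w_\theta(s')$, where $a$ is the action pair.

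**Lemma 2.1:** C2) holds if, for each $\theta\in Z\setminus\{0\}$, DM1 has a unique optimal mixed action in every one-stage game.

*Proof:* Let $(x,y)$ be an optimal pair. After a history of positive probability, neither player can gain by changing its continuation. The continuations therefore form a saddle point, and DM1's next mixed action is optimal in the one-stage game. By induction on the length of the history, the law of the cycle does not depend on $x\in X(\theta)$. □

## III. Limit Theorems: Definitions and Results

**Definition 3.1:** An *admissible system* consists of a filtered probability space satisfying the usual conditions and two $\mathbb R^q$-valued martingales on $[0,1]$. The first, $\theta_t$, is càdlàg and square integrable. The second, $M_t$, is continuous, starts at $0$, and has quadratic variation $\int_0^t\Sigma_s\,ds$. We require

$$\theta_t\in Z,\qquad \Sigma_t\in\mathcal S(\theta_t)\qquad dt\times P\text{-almost everywhere}.$$

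Taking the supremum over admissible systems, with $\sup\emptyset=-\infty$, set

$$\mathcal V(f)=\sup E\big[\langle\theta_1,M_1\rangle-f^*(\theta_1)\big].\tag{3.1}$$

**Theorem 3.1:** Assume C1), and let $f$ be a safe loss.

i) $\limsup_n V_n(f)\le\mathcal V(f)$.

ii) If C2) holds, then $\lim_n V_n(f)=\mathcal V(f)$.

The proof is given in Section IV.

*Remarks:*

1) The process $M$ is the accumulated noise, and $\theta_t$ is the vector of current shadow prices of the objectives. Outside $Z$, DM1 gains at a linear rate. DM2 must therefore keep the prices in $Z$, while correlating them with the noise as strongly as possible. The prices may jump, so $Z$ may be disconnected or otherwise irregular.

2) If DM1 has one action and $m\equiv0$, then (3.1) reduces to $\sup Ef(M_1)$, the $G$-normal expectation of [15]. Thus the limit is in general not an expectation under a fixed Gaussian law.

The first application needs no assumption on ties.

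**Corollary 3.2:** For a finite matrix $G$, let

$$\mathrm{Reg}_n=\inf_{\pi_1}\sup_{\pi_2}E\Big[\sum_{t<n}G(a_t,b_t)-\min_i\sum_{t<n}G(i,b_t)\Big].$$

Then $\mathrm{Reg}_n/\sqrt n$ converges. Its limit is (3.1) for $r^i(a,b)=G(a,b)-G(i,b)$ and $f(z)=\max_i z^i$.

*Proof:* Here $\Theta$ is the simplex, and the choice $x=\theta$ shows that $f$ is safe. The coordinates of any $w\in\mathbb L$ sum to zero, so $\langle w,r(a,b)\rangle$ does not depend on $a$. Hence C2) holds. □

We turn to target sets. Let $B$ be compact and convex, with support function $\beta(u)=\max_{b\in B}\langle u,b\rangle$. Let $\ell:[0,\infty)\to[0,\infty)$ be convex, not identically zero, of at most quadratic growth, with $\ell(0)=0$. Put

$$V_n(B,\ell)=\inf_{\pi_1}\sup_{\pi_2}E\,\ell\big(\sqrt n\,d(\bar r_n,B)\big).$$

Append the constant coordinate $-1$ to the payoff, so that a cycle pays $(v,-\tau)$. Write $\hat u=(u,\beta(u))$. In this notation, the criterion of [17] says that $B$ is approachable if and only if $H(\hat u)\le0$ for all $u$. A unit vector $u$ is *tight* if $H(\hat u)=0$. With $\ell^*(a)=\sup_{d\ge0}\{ad-\ell(d)\}$, define

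$$f_{B,\ell}(z,s)=\sup_u\{\langle u,z\rangle+\beta(u)s-\ell^*(|u|)\}.\tag{3.2}$$

This is a loss, and $V_n(f_{B,\ell})=V_n(B,\ell)$. Its set $\Theta$ lies in the epigraph of $\beta$ and contains $\hat u$ for all small $u$. Consequently, an optimal pair is balanced exactly when $Ev/E\tau\in B$.

For a tight $u$, let

$$s^2(u,x,y)=\frac{E_{x,y}\big(\langle u,v\rangle-\beta(u)\tau\big)^2}{E_{x,y}\tau}.$$

Define

$$\underline\sigma^2=\sup_{u,y}\min_x s^2(u,x,y),\qquad \bar\sigma^2=\sup_{u,y}\max_x s^2(u,x,y),$$

where $u$ is tight, $y\in Y(\hat u)$, and $(x,y)$ is balanced. Both quantities are zero if no direction is tight. Let $\xi$ be a standard normal variable.

**Theorem 3.3:** Assume C1), and let $B$ be compact, convex and approachable.

i) If C2) holds for the loss (3.2), then $V_n(B,\ell)\to\mathcal V(f_{B,\ell})$.

ii) Suppose instead that $B$ has at most one tight outward normal at each point. Then

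$$E\ell(\underline\sigma\xi^+)\le\liminf_n V_n(B,\ell)\le\limsup_n V_n(B,\ell)\le E\ell(\bar\sigma\xi^+).\tag{3.3}$$

In particular, if $\underline\sigma=\bar\sigma=\sigma$, the minimax expected distance is $\sigma/\sqrt{2\pi n}+o(n^{-1/2})$, and the minimax mean square distance is $\sigma^2/(2n)+o(1/n)$.

*Proof:* For $a\ge0$ we have $H(u,\beta(u)+a)\le H(\hat u)-a$. Thus the loss is safe, and each point of $Z$ has the form $\hat u$. Part i) follows from Theorem 3.1.

a) *Upper bound in (3.3).* Take an admissible system with $Ef_{B,\ell}^*(\theta_1)<\infty$, and write $\theta_t=(u_t,c_t)$. Choose $b\in B$ with $\langle u_0,b\rangle=\beta(u_0)$, measurably in $u_0$. The martingale $c_t-\langle u_t,b\rangle$ is nonnegative and starts at zero, so it vanishes. Hence $u_t$ stays in the normal cone at $b$.

By hypothesis, either $\theta_t=0$ for all $t<1$, or $\theta_t=a_t\hat u$ for $t<1$, where $a_t\ge0$ and the tight vector $u$ is known at time $0$. Replacing $\theta_1$ by $\theta_{1-}$ does not decrease the objective in (3.1), by continuity of $M$ and Jensen's inequality. Since $f_{B,\ell}(du,0)=\ell(d)$, we have $f_{B,\ell}^*(a\hat u)\ge\ell^*(a)$. The objective is therefore at most $E\ell(\langle\hat u,M_1\rangle^+)$.

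The continuous martingale $\langle\hat u,M_t\rangle$ has total quadratic variation at most $\bar\sigma^2$. A time change and Jensen's inequality bound the last expectation by $E\ell(\bar\sigma\xi^+)$. Now apply Theorem 3.1-i).

b) *Lower bound in (3.3).* Fix a tight $u$ and $y\in Y(\hat u)$. Let $s^2$ be the minimum of $s^2(u,x,y)$ over balanced replies; we may assume $s>0$. Consider strategies of DM1 whose expected losses stay bounded along a sequence of horizons. Then $E\,d(\bar r_n,B)=O(n^{-1/2})$.

Let $x_j$ be DM1's choice in cycle $j$. If $\max_{y'}\langle\hat u,m(x_j,y')\rangle>n^{-1/4}$, DM2 plays a maximizer, and we call the cycle *punished*. Otherwise DM2 plays $y$. Let $J\le n$ be the number of cycles which start before stage $n$. By C1), the largest of $n$ cycles has size $O(n^{1/3})$ in $L^3$. Therefore

$$\sqrt n\,d(\bar r_n,B)\ge N_J+n^{-3/4}\#\{\text{punished cycles}\}-o_{L^1}(1),\tag{3.4}$$

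where $N_j$ is the sum of the first $j$ conditionally centered payoffs $\langle u,v\rangle-\beta(u)\tau$, divided by $\sqrt n$. Hence the expected number of punished cycles is $O(n^{3/4})$.

Put $\bar x=J^{-1}\sum_{j<J}x_j$. Bi-affinity and the martingale law of large numbers give, in probability,

$$\frac Jn\bar\tau(\bar x,y)\to1,\qquad d\Big(\frac{E_{\bar x,y}v}{\bar\tau(\bar x,y)},B\Big)\to0,\qquad \max_{y'}\langle\hat u,m(\bar x,y')\rangle\to0 .$$

By compactness, $\bar x$ approaches the set of balanced replies to $y$. The predictable variation of $N$ at $J$ is $s^2(u,\bar x,y)+o(1)$. For $0<\epsilon<s^2$, it thus exceeds $s^2-\epsilon$ with probability tending to one.

Stop $N$ when its predictable variation first reaches $s^2-\epsilon$, or at $J$ if that comes earlier. By the martingale central limit theorem, the stopped value is asymptotically normal with variance $s^2-\epsilon$. Condition (3.4) on the history at this stopping time. Jensen's inequality and Fatou's lemma give the lower bound $E\ell(\sqrt{s^2-\epsilon}\,\xi^+)$. Let $\epsilon\to0$ and take the supremum over $u,y$. □

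*Remarks:*

1) The geometric condition in ii) holds if $B$ has a smooth boundary, or if only one direction is tight. The equality $\underline\sigma=\bar\sigma$ holds whenever balanced replies are unique, even if DM1 has many optimal strategies.

2) A closed unbounded $B$ may be replaced by its intersection with a large ball. Indeed, by C1), $|R_n|$ is at most $Cn$ plus a martingale of $L^3$-norm $O(\sqrt n)$. The event $|\bar r_n|>C+1$ therefore contributes $O(n^{-1/2})$ to the expected loss, and off this event the distance is unchanged. Tight directions are normals at feasible mean payoffs, so they too are unchanged.

## IV. Proof of Theorem 3.1

We use three standard results.

- A correspondence from a compact convex subset of a locally convex space to itself has a fixed point if it has a closed graph and nonempty convex values [8].
- Martingales on a bounded interval which are bounded in $L^2$ have tight laws for convergence of paths in Lebesgue measure, and their limits are càdlàg martingales [13].
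- A martingale array is asymptotically normal if it satisfies Lyapunov's condition and its predictable covariance converges in probability to a constant [9].

We first construct DM1's replies. Replying to a known strategy of the opponent is a familiar device in approachability [1]. Here one reply must meet several requirements at once.

Let $\Theta_1$ be the intersection of the unit ball with the closed convex cone generated by $\Theta$. Note that $H\le0$ on this cone. For $\theta\in\Theta$, put

$$e_1=\max_{y'}\langle\theta,m(x,y')\rangle,\quad e_2=\max_{\eta\in\Theta_1}\langle\eta,m(x,y)\rangle,\quad e_3=\min_{x'}\langle\theta,m(x',y)\rangle .$$

Then $e_2\ge0$ and $e_3\le H(\theta)\le0$. The function $D(\theta,x,y)=e_1^++e_2-e_3$ is continuous and nonnegative. It vanishes exactly when $\theta\in Z$ and $(x,y)$ is balanced at $\theta$.

**Proposition 4.1:** Let $\mu=\max|m|$. For each $n$ there is a correspondence $\mathcal R_n$ from $\Theta\times Y$ to $X$, with closed graph and nonempty convex values, such that every $x\in\mathcal R_n(\theta,y)$ satisfies, with $g=\langle\theta,m(x,y)\rangle$,

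$$g\le\mu/n,\qquad D(\theta,x,y)\le4n^{1/4}g^-+3\mu(1+|\theta|)n^{-1/4}.\tag{4.1}$$

*Proof:* Put $A=n^{1/4}$. Let $\mathcal R_n(\theta,y)$ be the set of minimizers of the convex function

$$\Psi(x)=\max_{A\le a\le n}ag+e_1+e_2 .$$

Its graph is closed because $\Psi$ is jointly continuous. Given $a,y',\eta$, set $\bar y=(ay+y')/(a+1)$. Bi-affinity gives

$$ag+\langle\theta,m(x,y')\rangle+\langle\eta,m(x,y)\rangle=(a+1)\Big\langle\theta+\frac\eta a,\,m(x,\bar y)\Big\rangle-\frac{\langle\eta,m(x,y')\rangle}a .$$

Since $H(\theta+\eta/a)\le0$, the minimum of this expression over $x$ is at most $\mu/A$. The left side is affine in $x$ and jointly affine in $(a,y',\eta)$. By the minimax theorem, $\min\Psi\le\mu/A$.

At a minimizer, the inequalities $e_1\ge g$ and $e_2\ge0$ now yield

$$g\le\mu/n,\qquad e_1^+\le\mu/A+Ag^-,\qquad e_2\le\mu/A+(A+1)g^-.$$

Comparison with a strategy attaining $e_3$ gives $Ag-\mu|\theta|\le Ae_3+\mu|\theta|+\mu$. Hence $-e_3\le g^-+\mu(2|\theta|+1)/A$. Adding the bounds proves (4.1). □

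If $\theta\in Z$ and $y\in Y(\theta)$, then $g\ge0$. Letting $n\to\infty$ in (4.1) shows that $y$ has a balanced reply, as claimed in Section II.

### A. The Upper Bound

Pass to a subsequence along which $V_n(f)$ tends to its upper limit. We may assume that this limit is not $-\infty$.

*i) A fixed point.* Fix an optimal strategy of DM2 in (2.1). Let $\mathcal H$ be the countable set of histories which end at state $0$ before stage $n$, and let $y(k)$ be DM2's choice at $k\in\mathcal H$. For each possible value of $R_n$, fix a subgradient $\theta^*\in\partial f(R_n/\sqrt n)$. Then $|\theta^*|\le C(1+|R_n|)$.

Given a strategy $(x(k))\in X^{\mathcal H}$, let $\theta(k)\in\Theta$ be the expectation of $\theta^*$ when play continues from $k$. This is defined even if $k$ has probability zero. At most $n$ cycles remain, so C1) makes $\theta(k)$ continuous in the product topology. The fixed-point theorem provides a strategy with

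$$x(k)\in\mathcal R_n(\theta(k),y(k))\qquad\text{for all }k\in\mathcal H.$$

Let DM1 use it.

*ii) The basic bounds.* Let $J\le n$ be the number of cycles which start before stage $n$. Denote by $\theta_j,x_j,y_j,m_j,\bar\tau_j,g_j$ the quantities at the start of cycle $j$, and by $v_j$ its payoff. With $\theta_J=\theta^*$, the sequence $\theta_j$ is a martingale. So is

$$M_j=n^{-1/2}\sum_{i<j}(v_i-m_i),$$

which is bounded in $L^3$ by Burkholder's inequality. The difference between $R_n$ and $\sum_{j<J}v_j$ has $L^3$-norm $O(n^{1/3})$. Fenchel's equality therefore gives

$$V_n(f)\le E\big[\langle\theta^*,M_J\rangle-f^*(\theta^*)\big]+n^{-1/2}E\sum_{j<J}g_j+Cn^{-1/6}\|\theta^*\|_2 .\tag{4.2}$$

By (4.1), $\sum_j g_j^+\le\mu$. The left side of (4.2) is bounded below, and $f^*(\theta)\ge c|\theta|^2-C$. It follows that

$$\|\theta^*\|_2\le C,\qquad E\sum_{j<J}g_j^-\le C\sqrt n .$$

Using (4.1) again,

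$$\frac1nE\sum_{j<J}D(\theta_j,x_j,y_j)\le Cn^{-1/4}.\tag{4.3}$$

*iii) Passage to the limit.* Introduce the predictable clock $c_j=n^{-1}\sum_{i<j}\bar\tau_i$. It satisfies $c_J\le\max\bar\tau$. Moreover $c_J\to1$ in probability, because $\sum_{j<J}(\tau_j-\bar\tau_j)$ has $L^2$-norm $O(\sqrt n)$.

On $[0,1+\max\bar\tau]$, define $(\theta^n_t,M^n_t,x^n_t,y^n_t)=(\theta_j,M_j,x_j,y_j)$ for $c_j\le t<c_{j+1}$. From $c_J$ onwards use $(\theta^*,M_J)$ and a fixed pair $(x,y)$. Since the clock is predictable, $\theta^n$ and $M^n$ are martingales in a common filtration. The predictable variation of $M^n$ is

$$\int_0^{t\wedge c_J}\Sigma(x^n_s,y^n_s)\,ds+O(1/n).$$

The laws of $\theta^n$ are tight for convergence in measure. Those of $M^n$ are tight with continuous limits, since the variation has a bounded rate and the largest jump tends to zero. The random measures $dt\,\delta_{(x^n_t,y^n_t)}$ live on a compact space. Take a joint subsequential limit $(\theta,M,dt\,\nu_t)$.

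By uniform integrability, $\theta$, $M$ and $M_tM_t^\top-\int_0^{t\wedge1}\Sigma_s\,ds$ are martingales in the usual augmentation of the filtration generated by the limit. Here $\Sigma_s=\int\Sigma\,d\nu_s$. Both $\theta$ and $M$ are constant from time $1$ onwards, and $(\theta^*,M_J)$ converges in law to $(\theta_1,M_1)$. By (4.3) and Fatou's lemma,

$$E\int_0^1\!\!\int D(\theta_t,x,y)\,\nu_t(dx,dy)\,dt=0 .$$

Thus the limit is an admissible system.

Finally, $\langle\theta^*,M_J\rangle$ is bounded in $L^{6/5}$, and $f^*$ is lower semicontinuous and bounded below. Taking limits in (4.2) proves part i).

### B. The Lower Bound

Assume C2). Fix an admissible system with $Ef^*(\theta_1)<\infty$, and fix $\epsilon\in(0,1)$. After enlarging the probability space, write $M=\int\Sigma_t^{1/2}dW_t$ with $W$ a Brownian motion. DM2 will simulate this system, coupling $W$ with the actual payoffs.

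*i) Restriction to a regular set.* The maps $\theta\mapsto X(\theta),Y(\theta),\Pi_\theta$ are Borel, with the Hausdorff metric on compact sets. By Lusin's theorem they are continuous on a compact set $Z_0\subset Z\setminus\{0\}$ such that

$$E\int_0^1\mathbf 1\{\theta_t\notin Z_0\cup\{0\}\}\,dt\le\epsilon .$$

By the occupation time formula [16], the continuous martingale part of $\theta$ accumulates no quadratic variation on $\{\theta_t=0\}$. That set therefore contributes nothing to the covariation of $\theta$ and $M$. With $\sigma_t=\Sigma_t^{1/2}\mathbf 1\{\theta_t\in Z_0,\ t\le1-\epsilon\}$, we obtain

$$E\Big\langle\theta_1,\int_0^1\sigma\,dW\Big\rangle\ge E\langle\theta_1,M_1\rangle-C\sqrt\epsilon .\tag{4.4}$$

*ii) Sampling.* Fix a large integer $L$. Put $h=L/n$, $N=\lceil(1-\epsilon)/h\rceil$, and $t_j=s+jh$ for $0\le j\le N$, with an offset $s\in(0,h)$. For large $n$, $t_N<1$. Write

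$$\Delta_j=\theta_{t_{j+1}}-\theta_{t_j},\qquad \xi_j=\frac{W_{t_{j+1}}-W_{t_j}}{\sqrt h},\qquad \Pi_j=\Pi_{\theta_{t_j}},$$

and let $I_j$ be the indicator of $\{\theta_{t_j}\in Z_0,\ t_j\le1-\epsilon\}$. Let $\omega_j$ be the Hausdorff distance between $Y(\theta_{t_j})$ and $Y(\theta_{t_{j+1}})$ for the pseudometric $\max_x|m(x,y)-m(x,y')|$.

Translations are continuous in $L^2$. Averaging over $s$, we can therefore choose $s=s(n)$ so that the constraints of Definition 3.1 hold almost surely at every $t_j$, and

$$E\sum_j\int_{t_j}^{t_{j+1}}|\sigma_t-\sigma_{t_j}|^2dt\to0,\qquad h\sum_jE\omega_j^2\to0 .$$

In particular,

$$\sqrt h\,E\sum_{j<N}\langle\Delta_j,\sigma_{t_j}\xi_j\rangle\to E\Big\langle\theta_1,\int_0^1\sigma\,dW\Big\rangle .\tag{4.5}$$

Note also that $\sum_jE|\Delta_j|^2\le E|\theta_1|^2$.

*iii) Only the projected noise matters.* Let $(x,y)$ be optimal at $\theta_{t_j}$, and let $y'\in Y(\theta_{t_{j+1}})$ be nearest to $y$. Both price vectors lie in $Z$, so

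$$\langle\theta_{t_{j+1}},m(x,y')\rangle\ge0\ge\langle\theta_{t_j},m(x,y')\rangle .$$

Hence $\langle\Delta_j,m(x,y)\rangle\ge-|\Delta_j|\omega_j$. The left side has conditional mean zero at time $t_j$. Writing $E_j$ for that conditional expectation, we get

$$E_j|\langle\Delta_j,m(x,y)\rangle|\le2E_j(|\Delta_j|\omega_j).$$

For every $\theta\in Z_0$ there are $q$ optimal pairs, with means $m^1,\dots,m^q$, such that

$$|w-\Pi_\theta w|\le K\sum_i|\langle w,m^i\rangle|\qquad(w\in\mathbb L).$$

By continuity and compactness, one constant $K$ serves for all of $Z_0$. Set $b_j=I_j|\Delta_j-\Pi_j\Delta_j|/\sqrt h$. The Cauchy–Schwarz inequality gives $h\sum_jEb_j\to0$, while $h\sum_jEb_j^2$ is bounded. By interpolation,

$$h\sum_jEb_j^{3/2}\to0.\tag{4.6}$$

*iv) One block of play.* Let $\theta\in Z_0$, $\Sigma_0\in\mathcal S(\theta)$, and $\Pi=\Pi_\theta$. For fixed $x\in X(\theta)$, the map $y\mapsto\Pi Q(x,y)\Pi/\bar\tau(x,y)$ on $Y(\theta)$ is linear-fractional, so its image is convex. By C2), there is thus a single $y\in Y(\theta)$ such that

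$$\Pi m(x,y)=0,\qquad \Pi Q(x,y)\Pi=\bar\tau(x,y)\,\Pi\Sigma_0\Pi\qquad\text{for all }x\in X(\theta).\tag{4.7}$$

By continuity on $Z_0$ and compactness, there is $\delta>0$, depending only on $L$ and $Z_0$, with the following property. If $\max_{y'}\langle\theta,m(x,y')\rangle\le\delta$, then both equations in (4.7) hold for $x$ with error at most $1/L$.

A *block* consists of whole cycles, played until their total length reaches $L$. In each cycle DM2 plays $y$, unless DM1's choice $x$ has $\max_{y'}\langle\theta,m(x,y')\rangle>\delta$. In that case DM2 punishes it by playing a maximizer. Let $U$ be the payoff of the block, and let $p$ be the probability that some cycle in it is punished. Then

$$E\langle\theta,U\rangle\ge\delta p.\tag{4.8}$$

We claim that the block can be coupled with a standard normal vector $\xi$ so that

$$E\big|\Pi\big(U/\sqrt L-\Sigma_0^{1/2}\xi\big)\big|^2\le\epsilon_L+CLp,\tag{4.9}$$

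where $\epsilon_L\to0$ as $L\to\infty$, uniformly in $\theta$, $\Sigma_0$ and DM1's strategy.

To see this, replace the play from the start of the first punished cycle by fictitious play of a fixed $x\in X(\theta)$ against $y$. Let $U'$ be the resulting payoff. A block has at most $L$ cycles, so $E|U-U'|^2\le CL^2p$.

The vector $\Pi U'/\sqrt L$ is the terminal value of a martingale, plus a drift of size at most $L^{-1/2}$. The martingale has Lyapunov sum $O(L^{-1/2})$ and predictable covariance

$$\Big(\frac1L\sum_i\bar\tau_i\Big)\Pi\Sigma_0\Pi+O(1/L).$$

By C1), the factor in parentheses tends to $1$ in mean, uniformly. Along any sequence of blocks with $L\to\infty$ and $\Pi\Sigma_0\Pi$ convergent, we therefore have convergence to the normal law together with convergence of second moments. This is convergence in quadratic Wasserstein distance. The matrices are bounded, so a subsequence argument gives uniformity. This proves (4.9).

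*v) The strategy of DM2.* Fix a strategy of DM1. DM2 privately generates the sequence $(\theta_{t_j},\Sigma_{t_j},\xi_j)$, starting from the law of $(\theta_{t_0},\Sigma_{t_0})$.

If $I_j=1$, it plays a block with parameters $(\theta_{t_j},\Sigma_{t_j})$, and then draws $\xi_j$ according to the coupling (4.9). Let $U_j$ be the payoff of that block and $p_j$ its conditional punishment probability. If $I_j=0$, it plays nothing, draws $\xi_j$ independently, and sets $U_j=0$, $p_j=0$. In both cases it then draws $(\theta_{t_{j+1}},\Sigma_{t_{j+1}})$ from its conditional law given the simulated past and $\xi_j$. The strategies and optimal couplings can be selected measurably.

Given everything which precedes block $j$, the vector $\xi_j$ is standard normal. Hence the simulated sequence has its original law, and $\theta_{t_j}$ is a martingale in the joint filtration.

Let $J$ be the first index at which either $J=N$ or at least $n$ stages have been played. Any remaining stages are played with a strategy in $Y(\theta_{t_J})$, which contributes a nonnegative expected payoff in direction $\theta_{t_J}$. If $J<N$, complete the simulation independently of the game.

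A block has conditional expected length at most $L+CL^{1/3}$. Take $L$ so large that $(1-\epsilon)(1+CL^{-2/3})<1$. Chebyshev's inequality then gives $P(J<N)\to0$. For fixed $L$, the payoff collected beyond stage $n$ in the last block or cycle is $O(n^{1/3})$ in $L^3$.

Fenchel's inequality, optional stopping and Jensen's inequality now give

$$Ef(R_n/\sqrt n)\ge\frac1{\sqrt n}E\sum_{j<J}\langle\theta_{t_j}+\Delta_j,U_j\rangle-Ef^*(\theta_1)-o(1).\tag{4.10}$$

Put $\bar p=hE\sum_{j<J}p_j$. By (4.8), the terms containing $\theta_{t_j}$ contribute at least $\delta\sqrt n\,\bar p/L$.

The remaining terms are $\sqrt h\,\langle\Delta_j,U_j/\sqrt L\rangle$. Replace $U_j/\sqrt L$ in them by $\sigma_{t_j}\xi_j$. By (4.9) and Cauchy–Schwarz, the components in the range of $\Pi_j$ cause a total expected error of at most $C\sqrt{\epsilon_L}+C\sqrt{L\bar p}$. The other components cause an error $o(1)$, by (4.6) and Hölder's inequality, since both vectors are bounded in $L^3$. Moreover,

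$$\frac{\delta\sqrt n}{L}\bar p-C\sqrt{L\bar p}\ge-\frac{C^2L^2}{4\delta\sqrt n}\to0 .$$

Extending the sum from $J$ to $N$ costs at most $C\,P(J<N)^{1/2}$.

All these estimates are uniform in DM1's strategy. Together with (4.4), (4.5) and (4.10), they yield

$$\liminf_nV_n(f)\ge E\big[\langle\theta_1,M_1\rangle-f^*(\theta_1)\big]-C\sqrt\epsilon-C\sqrt{\epsilon_L},$$

with $C$ independent of $L$ and $\epsilon$. Let $L\to\infty$ and then $\epsilon\to0$. Taking the supremum over admissible systems completes the proof. □

## V. A Queueing Example

We take the discrete-time queue of [17, Section V]. A customer arrives in each slot with probability $\lambda$. An arrival to an empty system joins it, and DM2 decides whether other arrivals join. At the start of each busy period, DM1 selects a slow or a fast mode, with completion probabilities satisfying $0<\lambda<\mu_l<\mu_f\le1$. A slot of fast service costs $\mu_f$, and slow service is free. The payoff vector is (throughput, cost). Busy periods have uniformly exponential tails, so C1) holds.

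For $i\in\{l,f\}$, put $\Lambda_i=\lambda\mu_i/(\lambda+\mu_i)$. Let $z_l=(\Lambda_l,0)$ and $z_f=(\Lambda_f,\Lambda_f)$. Fix $0<\rho<1$, set $b=\rho z_f+(1-\rho)z_l$, and consider

$$B=\{z:z^1\ge b^1,\ z^2\le b^2\}.$$

It is shown in [17] that $B$ is approachable and that its corner is Pareto optimal.

**Proposition 5.1:** For every $\ell$ as in Section III, $V_n(B,\ell)\to E\ell(\sigma\xi^+)$, where

$$\sigma^2=\frac{\Lambda_f^2\Lambda_l^2\,[\rho\kappa_f+(1-\rho)\kappa_l]}{\Lambda_f^2+(\Lambda_f-\Lambda_l)^2},\qquad \kappa_i=\Lambda_i\Big(\frac{1-\lambda}{\lambda^2}+\frac{1-\mu_i}{\mu_l^2}\Big).\tag{5.1}$$

*Proof:* If a cycle in mode $i$ serves $k$ customers on average, its mean length is $1+k/\mu_i$. Its throughput $\Lambda$ is therefore at least $\Lambda_i$, with equality exactly when nobody joins a busy system. The mean payoff per slot is $(\Lambda,0)$ in the slow mode and $(\Lambda,\Lambda)$ in the fast mode.

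A tight direction $u$ has $u^1\le0\le u^2$, and DM2 must be able to reach $\langle u,b\rangle$ against each mode. The slow mode forces $\langle u,z_f-z_l\rangle\le0$, which implies $u^1+u^2<0$. The fast mode then forces $\langle u,z_f-z_l\rangle\ge0$. Thus the only tight direction is

$$u=(-\Lambda_f,\ \Lambda_f-\Lambda_l)/\gamma,\qquad \gamma^2=\Lambda_f^2+(\Lambda_f-\Lambda_l)^2 .$$

In this direction, optimal play by DM2 admits nobody to a busy system. Both modes are optimal for DM1, but a balanced reply must spend the fraction $\rho$ of time in fast cycles. Hence $\underline\sigma=\bar\sigma$.

Under such play, $\tau=1+AG$, where $A$ is Bernoulli($\lambda$) and $G$ is an independent geometric variable of mean $1/\mu_i$. Substitution gives, in either mode,

$$\langle u,v-b\tau\rangle=\frac{\Lambda_f\Lambda_l}{\gamma}\Big(1-\frac A\lambda+\frac{A(\mu_iG-1)}{\mu_l}\Big).$$

The expression in parentheses has mean zero and variance $(1-\lambda)/\lambda+\lambda(1-\mu_i)/\mu_l^2$. Divide by $E\tau=\lambda/\Lambda_i$, average with weights $\rho$ and $1-\rho$, and apply Theorem 3.3-ii). □

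## VI. An Approachable Set Without a Limit

Some condition on ties is needed in Theorems 3.1-ii) and 3.3.

**Proposition 6.1:** There are a finite game satisfying C1) and an approachable closed convex set $B\subset\mathbb R^4$ such that $V_n(B,\ell)$ does not converge for $\ell(d)=d$.

*Proof:* Each cycle lasts two stages. At state $0$, DM1 chooses $a\in\{1,2\}$ and $\iota\in\{0,1\}$, while DM2 chooses $b\in\{1,2\}$. The intermediate state records $\iota\chi$, where $\chi$ is a fair random sign. For a large constant $K$, the cycle pays

$$v=\big(K\iota\chi-\mathbf 1\{a=b=1\},\ \ K\iota\chi-\mathbf 1\{a=b=2\},\ \ 1,\ \ 1-\iota\big).$$

For $j=1,2,\dots,\infty$, put $p_j=\frac12+2^{-j-1}$, $\alpha_j=10^{-10^j}$, and

$$\nu_j=\big(p_j,\ 1-p_j,\ p_j(1-p_j)-\alpha_j^3,\ \alpha_j\big).$$

Let $B=\{z:\langle\nu_j,z\rangle\le0\text{ for all }j\}$.

Every normal to this cone is a multiple of some $\nu=\sum_jw_j\nu_j$, where $w$ is a probability vector, and $1/2\le|\nu|\le1$. If DM1 chooses $a=1$ with probability $1-\sum_jw_jp_j$, then against either $b$,

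$$E\langle\nu,v\rangle=-\operatorname{Var}_w(p)-\sum_jw_j\alpha_j^3+(1-\iota)\sum_jw_j\alpha_j.\tag{6.1}$$

Taking $\iota=1$ shows that $B$ is approachable. Let $d_k$ be the distance from $B$ of the total payoff of $k$ cycles.

a) *Let $N=\alpha_i^{-4}$, with $i\to\infty$.* DM2 always plays $b=1$ with probability $1-p_i$. Then

$$d_N\ge\Big(K\sum\iota\chi+M'+\alpha_i\#\{\iota=0\}-\alpha_i\sqrt N\Big)^+,$$

where $EM'=0$ and $\|M'\|_2\le\sqrt N$. If $Ed_N\le K\sqrt N$, it follows that $E\#\{\iota=0\}=o(N)$. In all cases, the central limit theorem for the signs gives

$$Ed_N\ge\big(K/\sqrt{2\pi}-1-o(1)\big)\sqrt N.\tag{6.2}$$

b) *Let $N=\alpha_i^{-9}$.* DM1 uses the normal $\nu$ pointing to the current total payoff from its projection on $B$, and randomizes $a$ as in (6.1). When the total payoff is in $B$, it uses $\nu_\infty$. It chooses $\iota=0$ if $\sum_{j\le i}w_j\le1/2$, and $\iota=1$ otherwise.

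In the first case,

$$\operatorname{Var}_w(p)\ge\tfrac12\sum_{j\le i}w_j4^{-j-2}\ge\sum_{j\le i}w_j\alpha_j,$$

so (6.1) is at most $\alpha_{i+1}=\alpha_i^{10}$. In the second case, (6.1) is at most $-\alpha_i^3/2$. Squaring the projection inequality $d_{k+1}^2\le d_k^2+2d_k\langle\nu,v\rangle/|\nu|+|v|^2$ gives

$$d_{k+1}^4\le d_k^4+4d_k^3\langle\nu,v\rangle/|\nu|+C\big(d_k^2|v|^2+|v|^4\big),$$

where $C$ now denotes an absolute constant.

If $\iota=0$, then $|v|\le2$, and $d_k\alpha_i^{10}\le1$ for large $i$. The conditional expected increment of $d_k^4$ is then at most $C(d_k^2+1)$. If $\iota=1$, it is at most

$$-2\alpha_i^3d_k^3+C_K(d_k^2+1)\le C_K'\alpha_i^{-6}=o(N).$$

Hence $F=\max_{k\le N}Ed_k^4$ satisfies $F\le CN\sqrt F+o(N^2)$. This gives $Ed_N\le C\sqrt N$ for large $i$, with $C$ independent of $K$. For large $K$, comparison with (6.2) rules out convergence. □

## VII. Concluding Remarks

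For a convex set, the signs of the scalar game values decide whether the set can be approached. Under C1) and C2), the optimal error on the scale $n^{-1/2}$ is determined by the directions in which those values vanish and the covariances of optimal play there. Formula (3.1) combines these data without any regularity assumption on the set.

Our results do not settle all cases in which DM1's ties affect the covariance. In general we obtain the upper bound of Theorem 3.1-i), and under the geometric hypothesis of Theorem 3.3-ii) the two bounds (3.3). The set in Section VI has infinitely many faces. We do not know whether the limit always exists for finite games with polyhedral targets.

Two further restrictions should be kept in mind. DM1 knows the horizon, and its strategy is obtained through fixed-point and minimax arguments, without an explicit rule. Also, the loss is convex, which excludes the probability of exceeding a given distance. Horizon-free strategies and nonconvex losses remain to be studied.
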